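\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathrm{G}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\M}{\mathcal{M}}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}

\title{\bf A Short Proof of the Communication Class Theorem\\
for Boolean Gossiping without Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wu, Qi, Proutiere and Shi counted the communication classes of AND/OR
gossip on a connected graph with $n\ge2$ nodes. The answer is $2n$ for a line,
$m+3$ or $m+2$ for a cycle of length $2m$ or $2m+1$, and otherwise $5$ or $3$
according as the graph is bipartite or not. We give a short, self-contained
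proof of all these cases for the dynamics treated in their proof, in which a
step lets one node copy a neighbour. Lines and cycles are handled by permuting
the edges whose ends disagree, and all other graphs by writing the target state
from three neighbours of one node. The restriction on the dynamics cannot be
dropped. If both ends of an edge update independently, as in the printed
definition of the model, they can exchange values, and we show that there are
then always three classes. For independent updates we also determine briefly
which sets of Boolean rules give an absorbing chain, correcting the original
criterion for five sets.
\end{abstract}

\section{Introduction}

\subsection{Background}
In a Boolean gossip network, nodes holding bits meet in random pairs and revise
their bits by logical rules. Li, Wu, Qi, Proutiere and Shi \cite{LWQPS}
introduced the model as a probabilistic Boolean network whose behaviour can be
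read from its interaction graph. Their main structural result, Theorem~1 of
\cite{LWQPS}, counts the communication classes when the rules are AND and OR.
Its proof passes through lines, cycles, stars, trees and general graphs in
turn. The purpose of this paper is to replace that sequence by a direct
argument. All references to \cite{LWQPS} concern its arXiv text.

\subsection{The Model}
Let $\G=(\mathrm V,\mathrm E)$ be a connected simple graph on
$\mathrm V=\{1,\dots,n\}$, with $n\ge2$. A \emph{state} is a vector
$x\in\{0,1\}^n$. The sixteen binary Boolean operations are written
$\odot_0,\dots,\odot_F$, where the four binary digits of the hexadecimal index
$k$ are
\[
0\odot_k0,\qquad 0\odot_k1,\qquad 1\odot_k0,\qquad 1\odot_k1 .
\]
Fix a nonempty set $\C$ of operations. At each time an edge $\{i,j\}$ and two
operations $\odot,\odot'\in\C$ are drawn, and the update is
\begin{equation}\label{eq:update}
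(x_i,x_j)\ \longmapsto\ (x_i\odot x_j,\ x_j\odot' x_i).
\end{equation}
The other nodes keep their values. The operations are drawn independently of
the edge, different times are independent, and every edge and every operation
in $\C$ has positive probability. \emph{Positive} gossip is the case
$\C_{\rm pst}=\{\vee,\wedge\}$.

\subsection{Induced Markov Chains}\label{sec:chains}
A state $y$ is \emph{accessible} from $x$ if it can be reached from $x$ with
positive probability in zero or more steps. Mutually accessible states
\emph{communicate}, and the equivalence classes of this relation are the
\emph{communication classes}. Two chains have to be distinguished.

\medskip\noindent\emph{The copy chain $\M_\G^{\rm cp}$.} A \emph{move} consists
of one node copying the value of a neighbour. In the copy chain the possible
changes of state are exactly those made by one move. This is positive gossip
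with a shared operation, $\odot=\odot'$. The same transitions arise if just one
randomly chosen end of the edge updates.

\medskip\noindent\emph{The independent chain $\M_\G(\C)$.} Here $\odot$ and
$\odot'$ are independent. For $\C_{\rm pst}$ this permits all moves, and also
the \emph{exchange} $(0,1)\mapsto(0\vee1,\,1\wedge0)=(1,0)$.

\medskip
The definition printed in \cite{LWQPS} is the independent chain. The proof of
its Theorem~1, however, rests on the assertion that a step changes at most one
coordinate (see the proof of Lemma~2 there), and thus concerns the copy chain.
The stated counts are correct for the copy chain and in general false for the
independent chain. We determine the classes of both.

\subsection{Related Work}
The counts in Theorem~\ref{thm:class} below, and the descriptions of the classes
in an equivalent form, are due to \cite{LWQPS}. We know of no other proof of the
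full theorem. The copy chain has the transitions of the voter model
\cite{Liggett}. For complete bipartite graphs other than lines, Ben-Ari, Panzo,
Speegle and VandenBerg \cite[Section~5]{BPSV} note that this model becomes
irreducible once its constant and alternating states are removed.

The devices we use have precedents. Following the disagreeing edges is
classical for the one-dimensional voter model, and such a motion underlies the
rotation argument for cycles in \cite{LWQPS}. Using a node of degree three as a
siding is familiar from pebble motion \cite{KMS} and from flow semigroups of
graphs \cite[Lemma~11]{HNP}. East, Gadouleau and Mitchell
\cite[Lemma~8 and Proposition~9]{EGM} relay between the leaves of a star through
its centre, and route along shortest paths to nodes ordered by distance, in
order to construct long cycles in those semigroups. Our proofs use no result
from these papers.

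\subsection{Contributions and Paper Organization}
The main contribution is the proof of Theorem~\ref{thm:class}. It starts from
one observation: a node whose neighbours hold both values can be flipped
reversibly. This settles lines and cycles together. On any other graph it brings
one agreement and one disagreement to a node of degree at least three, after
which the target state is written in a single sweep. The two kinds of reduced
states in \cite{LWQPS}, its three inductions for lines, stars and trees, and its
passage through spanning trees are no longer needed.

Section~\ref{sec:positive} states the theorem and treats the effect of
exchanges. Section~\ref{sec:general} proves the absorption results of
\cite{LWQPS} for the independent chain, with a correction.
Section~\ref{sec:conclusion} concludes. The Appendix contains the whole proof of
Theorem~\ref{thm:class} and does not depend on Section~\ref{sec:general}.

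\section{Positive Boolean Gossiping}\label{sec:positive}
In a given state, an edge is \emph{concordant} if its ends hold equal values and
\emph{discordant} otherwise. We call this the \emph{type} of the edge, and write
$d(x)$ for the number of discordant edges in $x$. A state is \emph{constant} if
$d(x)=0$, \emph{alternating} if $d(x)=|\mathrm E|$, and \emph{mixed} otherwise.
As $\G$ is connected, there are two constant states. There are two alternating
states if $\G$ has no odd cycle, and none if it has one.

\subsection{Communication Classes}
Let $\chi(\G)$ be the number of communication classes of the copy chain
$\M_\G^{\rm cp}$. A \emph{line} means a path graph.

\begin{theorem}\label{thm:class}
For the copy chain on a connected graph $\G$ with $n\ge2$ nodes:
\begin{itemize}
\item[(i)] $\chi(\G)=2n$ if $\G$ is a line;
\item[(ii)] $\chi(\G)=m+3$ if $\G$ is a cycle with $n=2m$, and $\chi(\G)=m+2$ if
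$\G$ is a cycle with $n=2m+1$;
\item[(iii)] $\chi(\G)=5$ if $\G$ is not a line or a cycle and has no odd cycle;
\item[(iv)] $\chi(\G)=3$ if $\G$ has an odd cycle but is not itself a cycle.
\end{itemize}
\end{theorem}

The proof, given in the Appendix, also identifies the classes. Each constant or
alternating state is a class by itself. The mixed states are classified on a
line by $d(x)$ and the value at a fixed end, and on a cycle by $d(x)$ alone. On
every other graph they form one class.

\subsection{The Effect of Exchanges}
\noindent\emph{Example.} On the two-node line, the copy chain has four classes,
since $01$ and $10$ can only pass to $00$ or $11$. In the independent chain $01$
and $10$ communicate by an exchange, so there are three classes and not $2n=4$.

\begin{proposition}\label{prop:exchange}
For every connected graph $\G$ with $n\ge2$ nodes, the independent chain
$\M_\G(\C_{\rm pst})$ has three communication classes.
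\end{proposition}
\begin{proof}
Neither constant state can be left. The transpositions along the edges of a
connected graph generate all permutations of its nodes, so exchanges connect any
two states with the same number of ones. A nonconstant state has a discordant
edge, on which a move can raise or lower that number by one, as desired. Hence
all nonconstant states communicate.
\end{proof}

\section{General Boolean Dynamics}\label{sec:general}
This section concerns the independent chain $\M_\G(\C)$. A state is
\emph{absorbing} if it cannot be left, and the chain is \emph{absorbing} if some
absorbing state is accessible from each state. Put
$\C(a,b)=\{a\odot b:\odot\in\C\}$. By \eqref{eq:update}, the possible outcomes on
an edge holding $(a,b)$ form the product $\C(a,b)\times\C(b,a)$. We say that $\C$
\emph{preserves} $a$ if $\C(a,a)=\{a\}$.

\subsection{Main Result}
\begin{theorem}\label{thm:absorb}
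Let $\G$ be connected with $n\ge2$, and let $\C$ be nonempty.
\begin{itemize}
\item[(i)] If $\C$ preserves $0$ or $1$, then $\M_\G(\C)$ is absorbing if and only
if $\C$ is contained in neither $\{\odot_4,\odot_5\}$ nor $\{\odot_5,\odot_D\}$.
\item[(ii)] If $\C$ preserves neither value, then $\M_\G(\C)$ is absorbing if and
only if $\G$ has no odd cycle, $\C\subseteq\{\odot_2,\odot_3,\odot_A,\odot_B\}$,
and $\C\ne\{\odot_A\}$.
\end{itemize}
\end{theorem}

The graph matters only for the subsets of $\{\odot_2,\odot_3,\odot_A,\odot_B\}$
that differ from $\{\odot_A\}$ and lie in neither $\{\odot_2,\odot_3\}$ nor
$\{\odot_3,\odot_B\}$. These are the nine sets of the family $\mathfrak B$ in
\cite{LWQPS}, so Theorems~2 and~4 of that paper follow. Its Theorem~3 says that,
outside $\mathfrak B$, the chain is absorbing exactly when $\C$ preserves a value.
This holds apart from the five sets excluded in (i). For example, $\odot_5$
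returns its second argument, so $\C=\{\odot_5\}$ only exchanges values and never
leads from a nonconstant state to an absorbing one.

\subsection{Proof of Theorem \ref{thm:absorb}}
(i) Interchanging the values $0$ and $1$ fixes $\odot_5$ and interchanges
$\odot_4$ and $\odot_D$. We may therefore assume that $\C$ preserves $0$, and must
show that the chain fails to be absorbing exactly when
$\C\subseteq\{\odot_4,\odot_5\}$. Let $P=\C(1,0)\times\C(0,1)$.

Suppose that repeated updates on an edge can turn $(1,0)$ into $(0,0)$. Then every
nonconstant state leads to the absorbing all-zero state. The all-one state is
either absorbing or leads to another state, so the chain is absorbing. This
covers the case $(0,0)\in P$, and the case where $(1,1)\in P$ and $0\in\C(1,1)$.
If $(1,1)\in P$ and $\C(1,1)=\{1\}$, then both constant states are absorbing and
every other state leads to the all-one state.

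In the remaining case the two factors of $P$ are disjoint. If $P=\{(1,0)\}$, every
change of state lowers the number of ones, so the chain is absorbing. Otherwise
$P=\{(0,1)\}$, which is equivalent to $\C\subseteq\{\odot_4,\odot_5\}$. A state
with a single one then leads only to such states, and none of them is absorbing.

\medskip\noindent
(ii) The values on any concordant edge can now change, so only alternating states
can be absorbing. They exist exactly when $\G$ has no odd cycle. They are
absorbing exactly when $\C(0,1)=\{0\}$ and $\C(1,0)=\{1\}$, that is, when
$\C\subseteq\{\odot_2,\odot_3,\odot_A,\odot_B\}$. Assume both conditions.

If $\C=\{\odot_A\}$, each change of state flips both ends of a concordant edge and
leaves that edge concordant. No alternating state is then accessible from a
constant state. If $\C\ne\{\odot_A\}$, then $\C$ contains $\odot_2$, $\odot_3$ or
$\odot_B$, so $a\in\C(a,a)$ for some $a$. Since neither value is preserved,
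$\C(a,a)=\{0,1\}$ and $a\in\C(1-a,1-a)$. Thus any concordant edge can be brought to
$(a,a)$, and from there to any pair of values. Fix an alternating state $z$.
As long as a concordant edge exists, give its ends their values in $z$. Each such
replacement lowers the Hamming distance to $z$, so we arrive at an alternating
state. \hfill$\square$

\section{Conclusions}\label{sec:conclusion}
In the copy chain on a connected graph, the only obstructions to communication
among mixed states occur on lines and cycles, where the number of discordant
edges cannot grow. A single node of degree three removes these obstructions.
Allowing exchanges removes them on every connected graph, and also merges the
alternating states with the mixed ones.

\section*{Appendix. Proof of Theorem \ref{thm:class}}
Throughout, accessibility refers to moves. No move leaves a constant state. Every
move leaves a concordant edge behind, so no move ends in an alternating state.
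Each of these states is therefore a class by itself. They account for four
classes if $\G$ has no odd cycle and for two otherwise. It remains to classify the
mixed states.

\subsection*{A.1 Reversible flips}
\begin{lemma}\label{lem:slide}
(a) If the edges $\{u,v\}$ and $\{v,w\}$ have different types in $x$, then flipping
the value at $v$ interchanges their types and gives a state that communicates
with $x$.

(b) If a type occurs in $x$ and $e$ is any edge, then $x$ communicates with a state
in which $e$ has that type.
\end{lemma}
\begin{proof}
(a) We have $x_u\ne x_w$, so $v$ can take either value by copying $u$ or $w$. A flip
at $v$ reverses the type of each edge at $v$.

(b) Join an edge of the given type to $e$ by a sequence of edges in which
consecutive ones share a node. Pass the type along this sequence, using (a)
whenever the next edge does not have it already.
\end{proof}

\subsection*{A.2 Lines and cycles}
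Number the nodes so that the edges are $\{1,2\},\dots,\{n-1,n\}$, followed by
$\{n,1\}$ in the case of a cycle. A state $x$ is determined by $x_1$ and the word
listing the types of the edges in this order.

A move that changes the state reverses the types of at most two edges, at least
one of which was discordant. Hence $d$ never increases, and it strictly decreases
when an end of the line flips. So $d$ is constant on each class, and on a line so
is $x_1$.

Conversely, Lemma~\ref{lem:slide}(a) interchanges any two consecutive unequal
letters of the word, without changing $x_1$ or the other letters. The word can thus
be rearranged at will, and states with the same $x_1$ and $d$ communicate. On a
cycle, the word of a mixed state can be arranged so that its first and last letters
differ. Lemma~\ref{lem:slide}(a) then flips $x_1$ and preserves $d$. So on a cycle,
mixed states with the same $d$ communicate.

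On a line the mixed classes therefore correspond to the pairs
$(x_1,d)\in\{0,1\}\times\{1,\dots,n-2\}$, and $\chi(\G)=2(n-2)+4=2n$. On a cycle they
correspond to the possible values of $d$, which are the even numbers with $0<d<n$.
This gives $\chi(\G)=(m-1)+4$ for $n=2m$ and $\chi(\G)=m+2$ for $n=2m+1$, proving (i)
and (ii).

\subsection*{A.3 All other graphs}
A connected graph that is not a line or a cycle has a node $c$ with three distinct
neighbours $a_1,a_2,a_3$. Put $A=\{a_1,a_2,a_3\}$.

\begin{lemma}\label{lem:three}
If both values occur on $A$, then $A$ can be given any prescribed values by moves
that change only nodes of $A\cup\{c\}$.
\end{lemma}
\begin{proof}
Any $a_i$ can copy any $a_j$ by way of $c$. So while both values occur on $A$, any
one node of $A$ can be flipped. Such flips run through all nonconstant triples,
\[
100\to110\to010\to011\to001\to101\to100,
\]
and also give $100\to000$ and $110\to111$.
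\end{proof}

Let $x$ and $y$ be mixed. We show that $y$ is accessible from $x$. By
Lemma~\ref{lem:slide}(b), we may replace each by a state in its own class so that
\[
x_c\ne x_{a_1}\qquad\text{and}\qquad y_c=y_{a_1}.
\]
Starting from $x$, let $a_2$ copy $c$. Now both values occur on $A$.

Treat the nodes $v\notin A\cup\{c\}$ one at a time, those farthest from $A$ first.
Choose a shortest path from $A$ to $v$. By Lemma~\ref{lem:three}, give its first node
the value $y_v$ and the other two nodes of $A$ the opposite value. Then copy $y_v$
along the path to $v$. The interior nodes of the path lie outside $A$ and are closer
to $A$ than $v$ is. Hence both values still occur on $A$, and no node treated earlier
has been changed.

At the end of this sweep the state agrees with $y$ outside $A\cup\{c\}$. Use
Lemma~\ref{lem:three} once more to give $A$ its values in $y$, and let $c$ copy $a_1$.
Since $y_c=y_{a_1}$, the state is now $y$.

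Mixed states exist, for instance the state whose only one is at $a_1$. They therefore
form exactly one class. Thus $\chi(\G)=4+1$ if $\G$ has no odd cycle and
$\chi(\G)=2+1$ otherwise, proving (iii) and (iv). \hfill$\square$

\end{document}
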